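# Sparse Topic Modeling Without Separation: Optimal Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the $p\times K$ word-topic matrix from $n$ documents of length $N$ is studied when the number of topics grows. Wu, Zhang, and Cai obtained the Frobenius rate $K\sqrt{\log n/(nN)}$ for long documents, under a minimum signal condition and a condition separating anchor words from all other words. All three requirements are removed here. The rate $K\sqrt{\log p/(nN)}$ is attained for every $N\ge6$ once $nN\gtrsim pK\log p$, and it is minimax, logarithm included, if $p\ge K^{1+\nu}$ for a fixed $\nu>0$. Removing separation has a computational cost. If each word belongs to at most $s$ topics, a polynomial-time algorithm attains the minimax rate multiplied by $\min(\sqrt s,K^{1/4})$. Under the bipartite planted clique conjecture, this factor is unavoidable up to logarithms when $p\ge K^{2+\nu}$.

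**Keywords:** Anchor words; Computational lower bounds; Minimax estimation; Sparsity; Topic modeling

## 1. Introduction

Large text collections are commonly summarized by a small number of topics. In the probabilistic latent semantic indexing (pLSI) model of Hofmann (1999), the expected word frequencies factor as
$$D^*=AW.$$
The columns of $A\in\mathbb R^{p\times K}$ are the word distributions of the topics, and the columns of $W\in\mathbb R^{K\times n}$ are the topic weights of the documents. Identifiability is usually secured by giving each topic an *anchor word*, which no other topic uses (Donoho and Stodden 2004).

A corpus may also contain words that are nearly anchors and cannot be told apart from the true ones. For fixed $K$, selecting such a word does little harm. For large $K$, the small errors made in $K$ selections can accumulate on a few topics and distort their estimated total weights. A separation condition excludes this situation. This article determines what can be achieved without one, both by arbitrary estimators and in polynomial time.

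### 1.1. Related Work

Arora, Ge, and Moitra (2012) and Arora et al. (2013) gave provable algorithms based on anchor words and word co-occurrences. For fixed $K$, nearly optimal rates without separation are due to Ke and M. Wang (2024) and, for short documents, to Ke and J. Wang (2024). Tran, Liu, and Donnat (2023) allow rapidly decaying word frequencies, again for fixed $K$.

For growing $K$, most results concern the entrywise $\ell_1$ loss. Bing, Bunea, and Wegkamp (2020a,b) obtained nearly optimal rates for dense and sparse $A$, respectively. Fan, Ke, and Shi (2026) showed that Topic-SCORE attains the dense rate.

The closest result is Theorem 4.1 of Wu, Zhang, and Cai (2022), which also bounds the Frobenius loss by $K\sqrt{\log n/(nN)}$. It requires $N\ge p^{4/3}$, a lower bound on the nonzero entries of $D^*$, and separation of order $K^2\sqrt{p\log n/(nN)}$. To our knowledge, the optimal dependence on $K$ without separation was unknown for this loss.

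Planted clique reductions were used to establish statistical-computational gaps by Berthet and Rigollet (2013) and Ma and Wu (2015). We use the bipartite conjecture stated by Brennan and Bresler (2020).

### 1.2. Contribution

We prove the following rates without separation or minimum signal conditions.

| Loss | All estimators | Polynomial-time estimators |
|---|---|---|
| Spectral | $K\sqrt{\log p/(nN)}$ | $K\sqrt{\log p/(nN)}$ |
| Frobenius | $K\sqrt{\log p/(nN)}$ | $K\sqrt{(s\wedge\sqrt K)\log p/(nN)}$ |

The upper bounds hold whenever $N\ge6$ and $nN\gtrsim pK\log p$. For $p\ge K^{2+\nu}$, three entries are unconditionally optimal up to constants. The lower right entry is optimal up to logarithms for corpora of size polynomial in $K$, conditionally on the conjecture. Sparsity therefore leaves the minimax Frobenius rate unchanged, but governs the rate attainable in polynomial time.

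### 1.3. Organization

Section 2 sets up the model and Section 3 describes the estimators. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. Complete proofs follow in the Supplementary Materials.

## 2. Problem Formulation

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row of $X$. The number of nonzero entries is $\|X\|_0$, and $\mathcal L_1(X,Y)=\sum_{j,k}|X_{jk}-Y_{jk}|$. The vectors $e_k$ form the canonical basis, and $x_+$ is the coordinatewise positive part. We often use
$$\|X^\top x\|\le\|X\|_{2,\infty}\|x\|_1.$$
Estimation errors are minimized over column permutations. The constants $c,C$ may change between lines and never depend on $n,N,p,K$ or $s$.

### 2.2. Model Setup

The columns of $A$ and $W=(w_1,\dots,w_n)$ are deterministic probability vectors, and $K\ge2$ is known. Documents are independent, and document $i$ consists of $N$ independent words with law $Aw_i$. If only counts are recorded, a uniformly random ordering recovers such a sequence. Longer documents can be cut to length $N$.

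*Assumption 1.* For each topic $k$, there is a word $j_k^*$ whose row of $A$ has support $\{k\}$.

Define
$$\gamma=W\mathbf 1/n,\qquad \Gamma=\operatorname{diag}(\gamma),\qquad \mu=A\gamma,\qquad b_{jk}=A_{jk}\gamma_k/\mu_j.$$
The probability vector $b_j$ is the distribution of the topic given word $j$, and $b_{j_k^*}=e_k$. We fix a confidence parameter $L\ge\log p$ and put
$$\varepsilon=\sqrt{pL/(nN)}.$$

## 3. Methodologies

We estimate the three factors in $A_{jk}=\mu_jb_{jk}/\gamma_k$, of which $\gamma_k$ is the difficult one. If the words $J=(j_1,\dots,j_K)$ are used as anchors, its error is governed by the *leakage vector*
$$\psi_l(J)=\sum_{k\ne l}b_{j_kl},\qquad 1\le l\le K.$$
Locating each vertex $e_k$ to accuracy $\varepsilon$ only guarantees $\|\psi(J)\|\lesssim K\varepsilon$. The optimal rate calls for $\|\psi(J)\|\lesssim\sqrt K\varepsilon$.

### 3.1. Recovery of the Word-Topic Matrix in Polynomial Time

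Form three independent folds by giving each fold $\lfloor N/6\rfloor$ disjoint pairs of word positions from every document. A fold consists of $M=n\lfloor N/6\rfloor$ pairs $(x_t,x_t')$.

Given $G\in\mathbb R^{p\times K}$, let $z_t=G^\top e_{x_t'}$. Within a fold, let $\bar z$ be the mean of the $z_t$, let $I_j=\{t:x_t=j\}$, and set
$$\hat\mu_j=\frac{|I_j|}{M},\qquad y_j=\frac1{|I_j|}\sum_{t\in I_j}z_t,\qquad \hat\tau_{jl}^2=\frac1K+\frac1{|I_j|}\sum_{t\in I_j}z_{tl}^2.\tag{1}$$

**Algorithm 1** (Screening and estimation; tuning constant $\lambda$)

1. On fold 1, compute the top $K$ right singular vectors $\hat U$ of $\hat F=M^{-1}\sum_te_{x_t}e_{x_t'}^\top$. Let $\hat U_\varrho$ be obtained by projecting each row onto the ball of radius $\varrho$. Take the smallest $\varrho$ with $\|\hat U_\varrho-\hat U\|_F\le1/4$, and set $G_1=\sqrt{p/K}\,\hat U_\varrho$.
2. On fold 2, compute the $y_j$ with $G=G_1$. Select $K$ of them by the successive projection algorithm, stack them as the rows of $V_0$, and set $G_2=G_1V_0^{-1}$.
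3. On fold 3, compute $\bar z$ and (1) with $G=G_2$. Let $\mathcal C_k=\{j:y_{jk}\ge1-\lambda\varepsilon\}$ and
$$\mathcal P_k=\{j\in\mathcal C_k:\ y_{jl}-y_{j'l}\le\lambda\varepsilon(\hat\tau_{jl}+\hat\tau_{j'l})\ \text{ for all }j'\in\mathcal C_k,\ l\ne k\}.$$
4. Choose any $J\in\mathcal P=\mathcal P_1\times\dots\times\mathcal P_K$.
5. Let $\hat V$ have rows $y_{j_1},\dots,y_{j_K}$. Let $\hat b_j$ be the Euclidean projection of $\hat V^{-\top}y_j$ onto the probability simplex, and let $\hat\gamma=\hat V^{-\top}\bar z$. Output $\hat A_{jk}=\hat\mu_j\hat b_{jk}/\hat\gamma_k$.

If a step is undefined, the output is arbitrary.

*Remark 1.* The co-occurrence geometry comes from Arora et al. (2013), and Step 2 relies on Gillis and Vavasis (2014). That a simplex constraint adapts to sparsity was used by Bing, Bunea, and Wegkamp (2020b) and by Wu, Zhang, and Cai (2022). The new ingredients are Step 3 and Algorithm 2 below. Both use the fact that, along any fixed direction, the noise variances of all $K$ anchors sum to only $O(p/(nN))$.

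### 3.2. Joint Selection of the Anchor Words

Leakage is nonnegative and vanishes at the true anchors. This suggests looking for a tuple whose sum $y(J)=\sum_ky_{j_k}$ is nearly smallest in every coordinate.

**Algorithm 2** (Joint selection). Run Algorithm 1, taking in Step 4
$$J\in\arg\min_{J\in\mathcal P}\ \max_{J'\in\mathcal P}\big\|\{y(J)-y(J')\}_+\big\|.\tag{2}$$
Call the output $\tilde A$.

The search in (2) can take time exponential in $K$.

## 4. Theoretical Results on Estimation

Let $h_j=\sum_kA_{jk}$ and $H=\operatorname{diag}(h_1,\dots,h_p)$, and fix $c_0\in(0,1)$. The next two conditions are equivalent to Assumptions 2–4 of Wu, Zhang, and Cai (2022).

*Assumption 2.* The smallest eigenvalues of $A^\top H^{-1}A$ and $(K/n)WW^\top$ are at least $c_0$.

*Assumption 3.* For all $j$ and $k$, $c_0\le ph_j/K\le1/c_0$ and $K\gamma_k\le1/c_0$.

Let $\Theta(s)$ consist of the pairs $(A,W)$ that satisfy Assumptions 1–3 and have at most $s$ nonzero entries in each row of $A$.

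### 4.1. Upper Bounds for Recovering A

In this subsection, $\lambda$ is any constant exceeding a threshold that depends only on $c_0$. The constants $C_*$ and $C$ depend only on $c_0$ and $\lambda$. We assume
$$N\ge6,\qquad nN\ge C_*pKL.\tag{3}$$

*Theorem 4.1.* Under Assumptions 1–3 and (3), with probability at least $1-e^{-2L}$, Algorithm 2 satisfies
$$\|\tilde A-A\|_F\le CK\sqrt{\frac{L}{nN}},\qquad \mathcal L_1(\tilde A,A)\le CK\sqrt{\frac{\|A\|_0L}{nN}}.$$

*Remark 2.* Take $L=\log(np)$. When $\log p=O(\log n)$, Theorem 4.1 gives both conclusions of Wu, Zhang, and Cai (2022, Theorem 4.1), at their confidence level. Here the sparsity parameter in their $\mathcal L_1$ bound is read as $\|A\|_0$, following Tran, Liu, and Donnat (2023). The entries of $D^*$ are $O(K/p)$, so their minimum signal condition alone forces $nN\gg p^2K\log^2(np)$, which is much stronger than (3).

*Theorem 4.2.* If $(A,W)\in\Theta(s)$ and (3) holds, then with probability at least $1-e^{-2L}$, the polynomial-time Algorithm 1 satisfies
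$$\|\hat A-A\|_F\le CK\sqrt{\frac{(s\wedge\sqrt K)L}{nN}},\qquad \|\hat A-A\|\le CK\sqrt{\frac L{nN}},$$
as well as the $\mathcal L_1$ bound of Theorem 4.1.

Neither algorithm needs to know $s$. To describe separation, call $\iota_j=1-\max_kA_{jk}/h_j$ the *impurity* of word $j$.

*Corollary 4.1.* Suppose also that every non-anchor word has $\iota_j>C\varepsilon$, with $C$ large enough. Then Algorithm 1 satisfies the Frobenius bound of Theorem 4.1.

*Remark 3.* Wu, Zhang, and Cai require every non-anchor word to satisfy
$$\frac{\sum_kA_{jk}\|W_{k,\cdot}\|}{\|\sum_kA_{jk}W_{k,\cdot}\|}>1+K^2\sqrt{\frac{p\log n}{nN}}.$$
The rows of $W$ are nonnegative with comparable norms, so the left side is at most $1+C\iota_j/(1-\iota_j)$. Their condition thus implies $\iota_j\gtrsim1\wedge K^2\sqrt{p\log n/(nN)}$. Corollary 4.1 removes the factor $K^2$ while retaining polynomial time.

### 4.2. Lower Bounds

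For the lower bounds, let $c_0$ be below an absolute constant, and assume
$$2\le s\le K,\qquad n\ge K,\qquad p\ge2K,\qquad nN\ge C_*pK\log p,\tag{4}$$
with $C_*$ large enough.

*Theorem 4.3.* Under (4), there is an absolute constant $c>0$ such that
$$\inf_{\hat A}\sup_{\Theta(s)}\mathbb P\left(\|\hat A-A\|_F\ge cK\sqrt{\frac{\log(p/K)}{nN}}\right)\ge\frac17,$$
$$\inf_{\hat A}\sup_{\Theta(s)}\mathbb P\left(\max_k\|(\hat A-A)e_k\|\ge cK\sqrt{\frac{\log(1+p/K^2)}{nN}}\right)\ge\frac17.$$

Take $L=\log p$ in Theorem 4.1 and fix $\nu>0$. The minimax Frobenius rate is then $K\sqrt{\log p/(nN)}$ for $p\ge K^{1+\nu}$. For $p\ge K^{2+\nu}$, this is also the minimax rate in spectral norm and for the worst single topic.

### 4.3. Computational Lower Bound

*Hypothesis BPC* (bipartite planted clique; see Brennan and Bresler 2020). Let $v_1,v_2\to\infty$ be polynomially related, and let $k_i=o(\sqrt{v_i})$ for $i=1,2$. Under the null, a $v_1\times v_2$ matrix has independent fair binary entries. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is then set to one. No sequence of randomized polynomial-time tests has error probabilities that eventually sum to at most $1/3$.

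This is an unproved conjecture. Only the next theorem and the remark after it depend on it.

*Theorem 4.4.* Assume Hypothesis BPC and fix $\nu>0$. Let $K\to\infty$, with $(p,n,N,s)$ satisfying (4), $p\ge K^{2+\nu}$ and $nN\le K^{1/\nu}$. There is $c=c(\nu)>0$ such that no sequence of randomized polynomial-time estimators satisfies
$$\inf_{\Theta(s)}\mathbb P\left(\|\hat A-A\|_F\le\frac{cK}{\log K}\sqrt{\frac{s\wedge\sqrt K}{nN}}\right)\ge\frac9{10}$$
for all large $K$.

*Remark 4.* Theorems 4.2 and 4.4 match within a factor $\log^{3/2}K$. For $s\ge\sqrt K$, the optimal exponent of $K$ is $1$ for arbitrary estimators and $5/4$ in polynomial time. In that case, the non-anchor words in the hard instances have impurity of order $\sqrt{p/(nN)}\,\log^{-3/2}K$. Hence the separation level in Corollary 4.1 is also sharp up to logarithms.

## 5. Discussion

Separation of the anchor words affects the minimax Frobenius rate by at most a logarithmic factor. Under Hypothesis BPC, it affects the rate attainable in polynomial time by a power of $K$.

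Our results retain the conditioning and balance assumptions of Wu, Zhang, and Cai (2022), and they do not cover $nN\ll pK\log p$. We also leave open the optimal polynomial-time rate for $p\ll K^2$, and whether the ordinary planted clique conjecture suffices in Theorem 4.4.

## Supplementary Materials

### A. Preliminaries

We use three published results.

**Bernstein's inequality** (Tropp 2012). Let $X_t$ be independent $d_1\times d_2$ matrices with $\|X_t\|\le b$. Suppose $\|\sum\mathbb EX_tX_t^\top\|$ and $\|\sum\mathbb EX_t^\top X_t\|$ are at most $v$. Then, with probability at least $1-(d_1+d_2)e^{-x}$,
$$\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|\le C(\sqrt{vx}+bx).$$

**Singular subspace perturbation** (Wedin 1972). Suppose $F$ has rank $K$ and $\|\hat F-F\|\le\sigma_K(F)/2$, where $\sigma_K$ is the $K$th singular value. Then the matrix of the top $K$ right singular vectors of $\hat F$ is within $C\|\hat F-F\|/\sigma_K(F)$, in spectral norm, of an orthonormal basis of the row space of $F$.

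**Successive projection** (Gillis and Vavasis 2014, Theorem 3). Let $V\in\mathbb R^{K\times K}$ have condition number $\kappa$. Let $y_j=V^\top b_j+\xi_j$, where the $b_j$ are probability vectors that include $e_1,\dots,e_K$. If $\max_j\|\xi_j\|\le c\,\sigma_K(V)/(\sqrt K\kappa^2)$, the algorithm returns in polynomial time $K$ points, each within $C\kappa^2\max_j\|\xi_j\|$ of a different row of $V$.

Put $\Sigma=WW^\top/n$. This matrix is nonnegative and symmetric with row sums $\gamma_k$, so $\Sigma_{kk}\le\gamma_k$ and $\|\Sigma\|\le\max_k\gamma_k$. Also, $\|A\|^2\le\max_jh_j$ and $A^\top A\succeq(\min_jh_j)A^\top H^{-1}A$. Assumptions 2 and 3 therefore give, uniformly in $j$ and $k$,
$$\gamma_k\asymp\frac1K,\qquad\mu_j\asymp\frac1p,\qquad\sigma_k(\Sigma)\asymp\frac1K,\qquad\sigma_k(A)\asymp\sqrt{\frac Kp}.\tag{5}$$
Moreover, $M\asymp nN$. By (3), $\sqrt K\varepsilon$ is below any prescribed constant once $C_*$ is large.

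### B. Proofs of the Upper Bounds

Call $G$ *regular* if $\|G\|_{2,\infty}\le C$ and $\|G\|^2\le Cp/K$. Fix a regular $G$ and a fold independent of it. Write $w_t$ for the weight vector of the document containing pair $t$, and define
$$V=\Gamma^{-1}\Sigma A^\top G,\qquad\Omega^{(k)}=\frac1{M\gamma_k}\sum_tw_{tk}\,\mathbb Ez_tz_t^\top,\qquad\Omega_j=\sum_kb_{jk}\Omega^{(k)}.$$
Since $x_t$ and $z_t$ are independent,
$$\frac1{M\mu_j}\mathbb E\sum_{t\in I_j}z_t=V^\top b_j,\qquad\frac1{M\mu_j}\mathbb E\sum_{t\in I_j}z_tz_t^\top=\Omega_j.\tag{6}$$
Regularity and (5) imply
$$\operatorname{tr}\Omega_j\le C,\qquad\sum_k\Omega^{(k)}\preceq CK\,G^\top\operatorname{diag}(\mu)G\preceq CI.\tag{7}$$
Set $\xi_j=y_j-V^\top b_j$ and $\tau_{jl}^2=(\Omega_j)_{ll}+1/K$.

*Lemma 1.* With probability at least $1-e^{-2L}/3$, the following hold.

(a) For all $j,l$,
$$|\hat\mu_j/\mu_j-1|\le C\varepsilon,\quad|\xi_{jl}|\le C\varepsilon\tau_{jl},\quad\|\xi_j\|\le C\varepsilon,\quad\tau_{jl}/2\le\hat\tau_{jl}\le2\tau_{jl}.$$

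(b) $\|\bar z-V^\top\gamma\|\le C\varepsilon/\sqrt K$.

(c) For $\alpha\in\{\mathbf 1,K\gamma\}$ and all distinct words $j_1,\dots,j_K$ with $\|\sum_kb_{j_k}\|_\infty\le2$,
$$\Big\|\sum_k\alpha_k\xi_{j_k}\Big\|\le C\sqrt K\varepsilon.$$

*Proof.* For (a) and (b), we apply the scalar Bernstein inequality with $x=CL$ and take a union bound over $O(p^2)$ events. The bound on $\hat\mu_j$ is immediate.

Define
$$\zeta_j=\frac1{M\mu_j}\sum_t1\{x_t=j\}(z_t-V^\top b_j),\qquad\text{so that}\quad\xi_j=\frac{\mu_j}{\hat\mu_j}\zeta_j.$$
By (6), $\mathbb E\zeta_j=0$. For a unit vector $u$, the summands of $u^\top\zeta_j$ are bounded by $Cp/M$, and their second moments sum to at most $C(p/M)u^\top\Omega_ju$. Since $\varepsilon\le K^{-1/2}\le\tau_{jl}$,
$$|\zeta_{jl}|\le C\{\varepsilon(\Omega_j)_{ll}^{1/2}+\varepsilon^2\}\le C\varepsilon\tau_{jl}.$$
By (7), $\sum_l\tau_{jl}^2\le C$. This proves both bounds on $\xi_j$, and also gives $\|\xi_j-\zeta_j\|\le C\varepsilon^2$.

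Because $z_{tl}^4\le Cz_{tl}^2$, the same argument yields
$$\Big|\frac1{M\mu_j}\sum_{t\in I_j}z_{tl}^2-(\Omega_j)_{ll}\Big|\le C\varepsilon\tau_{jl}\le C\sqrt K\varepsilon\,\tau_{jl}^2.$$
Together with the bound on $\hat\mu_j$, this completes (a).

For (b), $\mathbb E\bar z=G^\top\mu=V^\top\gamma$, and $M^{-1}\sum_t\mathbb Ez_{tl}^2\le C/K$. Each coordinate of $\bar z$ thus deviates by at most $C\{\sqrt{L/(KM)}+L/M\}\le C\varepsilon/K$, where we used $K\le p$.

For (c), fix the tuple, $\alpha$ and a unit vector $u$. The words are distinct, so each pair $t$ contributes to at most one $\zeta_{j_k}$. Also, $\sum_k\Omega_{j_k}\preceq2\sum_l\Omega^{(l)}\preceq CI$. Bernstein's inequality therefore applies to $u^\top\sum_k\alpha_k\zeta_{j_k}$ with $b,v\le Cp/M$.

Take $x=CKL$, and a union bound over at most $p^K$ tuples and a $1/2$-net of the unit sphere of size at most $5^K$. This gives
$$\Big\|\sum_k\alpha_k\zeta_{j_k}\Big\|\le C(\sqrt K\varepsilon+K\varepsilon^2).$$
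Replacing $\zeta$ by $\xi$ adds at most $CK\varepsilon^2$, and $K\varepsilon^2\le\sqrt K\varepsilon$. ∎

*Lemma 2.* With probability at least $1-2e^{-2L}/3$, the matrix $G_2$ is regular and, after relabeling the topics, its matrix $V$ equals $I+\Delta$ with $\|\Delta\|_{2,\infty}\le C\varepsilon$.

*Proof.* The mean of $\hat F$ is $F=A\Sigma A^\top$, and $\sigma_K(F)\ge c/p$ by (5). Bernstein's inequality with $b=1/M$ and $v=C/(pM)$ gives $\|\hat F-F\|\le C\varepsilon/p$, with probability at least $1-e^{-2L}/3$. Hence an orthonormal basis $U$ of the column space of $A$ satisfies
$$\|\hat U-U\|_F\le C\sqrt K\varepsilon\le1/4.$$
Furthermore, $\|U\|_{2,\infty}\le\max_jh_j/\sigma_K(A)\le C\sqrt{K/p}$.

The matrix $\hat U_\varrho$ is the Frobenius projection of $\hat U$ onto $\{X:\|X\|_{2,\infty}\le\varrho\}$. The chosen radius is therefore at most $\|U\|_{2,\infty}$, and $\|\hat U_\varrho-U\|\le1/2$. Thus $G_1$ is regular. By (5), all singular values of
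$$A^\top G_1=\sqrt{p/K}\,(A^\top U)(U^\top\hat U_\varrho)$$
are of order one, and so are those of $V_1=\Gamma^{-1}\Sigma A^\top G_1$.

Apply Lemma 1(a) on fold 2, followed by the successive projection theorem. After relabeling, $\|V_0-V_1\|_{2,\infty}\le C\varepsilon$. Then $\|V_0-V_1\|\le C\sqrt K\varepsilon$, so $\|V_0^{-1}\|\le C$. It follows that $G_2$ is regular, and that $\Delta=(V_1-V_0)V_0^{-1}$ obeys the stated bound. ∎

We now work on the event of Lemma 2 and on the event of Lemma 1 for fold 3. Their intersection has probability at least $1-e^{-2L}$. The constants in the two lemmas do not depend on $\lambda$.

*Lemma 3.* The tuple $J^*=(j_1^*,\dots,j_K^*)$ belongs to $\mathcal P$. Every $J\in\mathcal P$ satisfies the conditions of Lemma 1(c), and
$$\max_k\|b_{j_k}-e_k\|_1\le C\varepsilon,\qquad\|\psi(J)\|_\infty\le C\sqrt K\varepsilon,\qquad\|\psi(J)\|^2\le CK(s\wedge\sqrt K)\varepsilon^2.$$

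*Proof.* We have $y_j=b_j+\Delta^\top b_j+\xi_j$, so $\|y_j-b_j\|\le\lambda\varepsilon$ when $\lambda$ is large. Consequently $j_k^*\in\mathcal C_k$, and
$$\|b_j-e_k\|_1=2(1-b_{jk})\le4\lambda\varepsilon\qquad(j\in\mathcal C_k).\tag{8}$$
In particular, the sets $\mathcal C_k$ are disjoint.

For $j,j'\in\mathcal C_k$ and large $C_*$, (8) gives $\|\Delta^\top(b_j-b_{j'})\|\le C\lambda\varepsilon^2\le\varepsilon/\sqrt K$. By Lemma 1(a), again for large $\lambda$,
$$|(y_{jl}-y_{j'l})-(b_{jl}-b_{j'l})|\le\lambda\varepsilon(\hat\tau_{jl}+\hat\tau_{j'l}).\tag{9}$$
For $l\ne k$ we have $b_{j_k^*l}=0\le b_{j'l}$, so (9) shows $j_k^*\in\mathcal P_k$. Taking instead $j'=j_k^*$ in (9) and in the definition of $\mathcal P_k$ gives
$$b_{jl}\le4\lambda\varepsilon(\tau_{jl}+\tau_{j_k^*l})\qquad(j\in\mathcal P_k,\ l\ne k).\tag{10}$$

Fix $J\in\mathcal P$ and write $\psi=\psi(J)$. Since $\|\sum_kb_{j_k}\|_\infty\le1+\|\psi\|_\infty$, (7) implies
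$$\sum_k\tau_{j_kl}^2\le C(1+\|\psi\|_\infty),\qquad\sum_k\tau_{j_k^*l}^2\le C.$$
Combining this with (10), we obtain for every $l$
$$\sum_{k\ne l}b_{j_kl}^2\le C\varepsilon^2(1+\|\psi\|_\infty).\tag{11}$$
By Cauchy–Schwarz, $\|\psi\|_\infty^2\le CK\varepsilon^2(1+\|\psi\|_\infty)$. We may assume $CK\varepsilon^2\le1/2$, which forces $\|\psi\|_\infty\le1$. Hence Lemma 1(c) applies, and $\|\psi\|_\infty\le C\sqrt K\varepsilon$.

By (8), $\|\psi\|_1\le CK\varepsilon$, and so $\|\psi\|^2\le\|\psi\|_1\|\psi\|_\infty\le CK^{3/2}\varepsilon^2$. Finally, let $n_l$ count the nonzero terms in $\psi_l$. Then $\sum_ln_l\le Ks$, and (11) gives $\psi_l^2\le Cn_l\varepsilon^2$. Thus $\|\psi\|^2\le CKs\varepsilon^2$. ∎

*Lemma 4.* For every $J\in\mathcal P$, the output of Step 5 satisfies
$$\|\hat A-A\|_F\le C\sqrt{\frac Kp}\,\big(\sqrt K\varepsilon+\|\psi(J)\|\big),\qquad\|\hat A-A\|\le\frac{CK\varepsilon}{\sqrt p},\qquad\mathcal L_1(\hat A,A)\le CK\varepsilon\sqrt{\frac{\|A\|_0}p}.$$

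*Proof.* Let $E$ and $\Xi$ have rows $b_{j_k}-e_k$ and $\xi_{j_k}$, respectively. Then
$$\hat V=V+EV+\Xi.\tag{12}$$
Hence $\|\hat V-V\|_{2,\infty}\le C\varepsilon$ and $\|\hat V-I\|\le C\sqrt K\varepsilon\le1/2$. The identity
$$\hat V^{-\top}y_j-b_j=\hat V^{-\top}\{\xi_j-(\hat V-V)^\top b_j\}$$
and the contraction property of projections give $\|\hat b_j-b_j\|\le C\varepsilon$. Both are probability vectors, so with $s_j=\|A_{j,\cdot}\|_0$,
$$\|\hat b_j-b_j\|_1=2\sum_k(b_{jk}-\hat b_{jk})_+\le C\sqrt{s_j}\,\varepsilon.$$

Next, (12) implies
$$\hat V^\top(\hat\gamma-\gamma+E^\top\gamma)=(\bar z-V^\top\gamma)-\Xi^\top\gamma+(\hat V-V)^\top E^\top\gamma.$$
By Lemma 1(b,c), the first two terms have norm at most $C\varepsilon/\sqrt K$. Since $\|E^\top\gamma\|_1\le C\varepsilon$, the third has norm at most $C\varepsilon^2\le C\varepsilon/\sqrt K$. Also, $|(E^\top\gamma)_l|\le C(\psi_l+\varepsilon)/K$. With Lemma 3, these bounds give
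$$K\|\hat\gamma-\gamma\|\le C(\|\psi\|+\sqrt K\varepsilon),\qquad K\|\hat\gamma-\gamma\|_\infty\le C\sqrt K\varepsilon,\qquad\|\hat\gamma-\gamma\|_1\le C\varepsilon.\tag{13}$$
In particular, $\hat\gamma_k\ge c/K$ for all $k$.

Let $Z$ have rows $\hat\mu_j\hat b_j-\mu_jb_j$, and let $\hat\Gamma=\operatorname{diag}(\hat\gamma)$. Then
$$\hat A-A=Z\hat\Gamma^{-1}+A(\Gamma-\hat\Gamma)\hat\Gamma^{-1}.$$
Row $j$ of the first term has Euclidean norm at most $CK\varepsilon/p$ and $\ell_1$ norm at most $CK\sqrt{s_j}\,\varepsilon/p$. Since $\sum_j\sqrt{s_j}\le\sqrt{p\|A\|_0}$, this term obeys all three bounds.

The Frobenius, spectral and entrywise $\ell_1$ norms of the second term are at most
$$CK\|A\|\,\|\hat\gamma-\gamma\|,\qquad CK\|A\|\,\|\hat\gamma-\gamma\|_\infty,\qquad CK\|\hat\gamma-\gamma\|_1,$$
respectively. Now use (5), (13) and $\|A\|_0\ge p$. ∎

*Proof of Theorem 4.2 and Corollary 4.1.* The theorem follows from Lemmas 3 and 4. For the corollary, (5) gives $1-b_{jk}\ge c\,\iota_j$. By (8), $\mathcal C_k$ then contains only anchors of topic $k$, so $\psi(J)=0$ in Lemma 4. ∎

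*Proof of Theorem 4.1.* For $J\in\mathcal P$, (12) gives
$$y(J)=V^\top\mathbf 1+E^\top\mathbf 1+\Delta^\top E^\top\mathbf 1+\Xi^\top\mathbf 1.$$
Here $\|E^\top\mathbf 1-\psi(J)\|_\infty\le C\varepsilon$ and $\|\Delta^\top E^\top\mathbf 1\|\le CK\varepsilon^2$. Lemma 1(c) gives $\|\Xi^\top\mathbf 1\|\le C\sqrt K\varepsilon$. Thus, uniformly over $\mathcal P$,
$$\|y(J)-V^\top\mathbf 1-\psi(J)\|\le R:=C\sqrt K\varepsilon.$$
The map $x\mapsto\|x_+\|$ is 1-Lipschitz, $\psi(J^*)=0$, and $\psi(J')\ge0$ for all $J'$. The criterion in (2) is therefore at most $2R$ at $J^*$, and hence also at the minimizer $J$. Taking $J'=J^*$,
$$\|\psi(J)\|\le\|\{y(J)-y(J^*)\}_+\|+2R\le4R.$$
Lemma 4 completes the proof. ∎

### C. Proofs of the Lower Bounds

#### C.1. A Family of Models

Fix an integer $1\le r\le K/2$ and let $Q=\lfloor p/(2K)\rfloor$. Form $B=\lfloor K/(2r)\rfloor$ disjoint blocks of topics, each with $r$ *leaves* and $r$ *hubs*.

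Give each leaf $2Q$ words, arranged in $Q$ couples $a=\{a^+,a^-\}$. Divide the remaining words as evenly as possible among the other topics. Every topic then owns of order $p/K$ words. Let $u_k$ be uniform on the words of topic $k$, and put $A^0=(u_1,\dots,u_K)$. Divide the documents as evenly as possible into $K$ groups, one for each topic.

In each block, choose a possibly empty set $\mathcal H$ of hubs, and a set $S$ of couples containing at least one couple from every leaf. Let $\bar u$ be uniform on the leaf words of the block. Obtain $\bar u_S$ from $\bar u$ by moving the mass of $a^-$ to $a^+$ for every $a\in S$.

For small $\delta>0$, put $\delta_l=\delta\,1\{l\in\mathcal H\}$. Define the column of hub $l$ by
$$Ae_l=\frac{u_l+\delta_l\bar u_S}{1+\delta_l}.$$
Its documents place weight $(1+\delta_l)/2$ on hub $l$, and weight $(1-\delta_l)/(2r)$ on each leaf of the block. Every non-hub topic $k$ has column $u_k$ and pure documents.

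A document of hub $l$ has word distribution $\{u_l+(1-\delta_l)\bar u+\delta_l\bar u_S\}/2$. With probability $1/2$ a word is drawn from $u_l$. Otherwise a couple $a$ of the block is drawn uniformly, followed by a sign $\pm1$ with
$$\mathbb E(\text{sign}\mid a)=\delta\,1\{a\in S,\ l\in\mathcal H\}.\tag{14}$$
Only the law of these signs depends on $(S,\mathcal H)$.

*Lemma 5.* If $\delta$ is below an absolute constant and $|\mathcal H|\le s-1$ in every block, then $(A,W)\in\Theta(s)$. If hub $l$ is perturbed in exactly one of two members $A,A'$ of the family, then $Ae_l$ is at distance at least $c\delta\sqrt{K/p}$ from every column of $A'$.

*Proof.* For $a\in S$, the word $a^-$ is an anchor of its leaf. Every word owned by a non-leaf topic is an anchor of that topic. Each row has at most $|\mathcal H|+1$ nonzero entries. Since $\bar u_S\le2\bar u$ and $|\mathcal H|\le r$, we have $h_j\asymp K/p$.

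The matrix $A-A^0$ is block diagonal, and $\sqrt r\,\|\bar u_S\|\le C\sqrt{K/p}$. Hence $\|A-A^0\|\le C\delta\sqrt{K/p}$. The columns of $A^0$ are orthogonal, so $\sigma_K(A)\ge c\sqrt{K/p}$ and $A^\top H^{-1}A\succeq cI$.

Within a block, the distinct weight vectors form a matrix
$$\begin{pmatrix}I&X\\0&Y\end{pmatrix},$$
where $0\le X_{kl}\le1/(2r)$ and $Y$ is diagonal with entries in $[1/2,1]$. Its row sums and the norm of its inverse are bounded by absolute constants. Each group has between $n/(2K)$ and $2n/K$ documents, so the conditions on $W$ hold.

For the last claim, restrict to the words owned by hub $l$. There the two versions of column $l$ are $u_l$ and $u_l/(1+\delta)$, and all other columns vanish. ∎

#### C.2. Proof of Theorem 4.3

We combine the standard second moment method for mixtures (Ingster and Suslina 2003) with Assouad's argument (Tsybakov 2009). Set
$$\delta^2=\frac{QrK}{nN}\log\Big(1+\frac Q{2r}\Big),$$
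which is small by (4). Independently in each block, a fair bit decides whether $\mathcal H$ is empty or consists of the first hub. The set $S$ contains one independent uniform couple from each leaf.

A block's bit affects only the $T\le2nN/K$ words in the documents of its first hub. Let $S'$ be an independent copy of $S$, and put $\beta=T\delta^2/(2Qr)\le\log(1+Q/(2r))$. The overlap $|S\cap S'|$ is Binomial$(r,1/Q)$. By (14), the chi-square divergence of the perturbed mixture from the unperturbed law satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{\delta^2|S\cap S'|}{2Qr}\Big)^T\le\mathbb Ee^{\beta|S\cap S'|}=\Big(1+\frac{e^\beta-1}Q\Big)^r\le e^{1/2}.$$
The total variation distance is thus at most $1/2$. The blocks are independent, so any guess of a bit is wrong with probability at least $1/4$. The number of wrong guesses has mean at least $B/4$ and is at most $B$. It is therefore at least $B/8$ with probability at least $1/7$.

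Given an estimator, guess the bits of the nearest member of the family in the loss under consideration. Both losses, minimized over permutations, are pseudometrics. By the triangle inequality and Lemma 5, with probability at least $1/7$ the Frobenius loss is at least $c\delta\sqrt{BK/p}$. Likewise, with probability at least $1/7$, the largest column error is at least $c\delta\sqrt{K/p}$.

Taking $r=1$ proves the first assertion, and taking $r=\lfloor K/2\rfloor$ proves the second. ∎

#### C.3. Proof of Theorem 4.4

Take $r=\lfloor K/2\rfloor$, so that there is one block. Consider a binary matrix whose $Qr\asymp p$ rows are indexed by the couples and whose $r$ columns are indexed by the hubs. Use the planted dimensions
$$k_1=\lceil K\log K\rceil,\qquad k_2=(s-1)\wedge\lfloor\sqrt K/\log K\rfloor.$$
Hypothesis BPC applies because $K^{2+\nu}\le p\le K^{1/\nu}$. Under the alternative, denote the planted submatrix by $S\times\mathcal H$. The set $S$ meets every leaf except with probability at most $r(1-1/r)^{k_1}\le1/K$.

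*Step 1: a corpus without signs.* Generate a corpus from the unperturbed model, and erase the signs of all leaf words in hub documents. By (14), what remains has the same law in every model of the family.

Let $T_{al}$ count the occurrences of couple $a$ in the documents of hub $l$. Its mean is at most $\bar T=nN/(KQr)$, and $\bar T\ge4C_*\log p$. By Chernoff's bound, all $T_{al}\le2\bar T$ with probability $1-o(1)$. Set
$$\delta=\Big\lceil\sqrt{32\bar T\log p}\,\Big\rceil^{-1}\asymp\sqrt{\frac{pK}{nN\log p}}.$$

*Step 2: turning bits into signs.* We use the truncation device of Ma and Wu (2015); see also the rejection kernels of Brennan, Bresler, and Huleihel (2018).

For $T\le2\bar T$, let $\mathsf U$ be uniform on $\{\pm1\}^T$, and let $\mathsf P$ have independent coordinates of mean $\delta$. Their likelihood ratio is
$$\rho(\sigma)=\prod_i(1+\delta\sigma_i)\le\exp\Big(\delta\sum_i\sigma_i\Big).$$
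Put $\rho'=\rho\wedge2$ and $\eta=1-\mathbb E_{\mathsf U}\rho'$. If $T=0$, then $\eta=0$. Otherwise, since $T\delta^2\le1/(16\log p)$, Hoeffding's inequality gives
$$\eta\le\mathsf P(\rho>2)\le\exp\Big\{-\frac{(\log2-T\delta^2)^2}{2T\delta^2}\Big\}\le p^{-2}.$$

Define the probability measures
$$\mathsf R_1=\frac{\rho'}{1-\eta}\,\mathsf U,\qquad\mathsf R_0=\frac{2-\rho'}{1+\eta}\,\mathsf U.$$
Both $\mathsf R_1$ and $\mathsf P$ dominate $\rho'\mathsf U$, which has mass $1-\eta$. Also, $(\mathsf R_0+\mathsf R_1)/2\ge\mathsf U/(1+\eta)$. Hence
$$\mathrm{TV}(\mathsf R_1,\mathsf P)\le p^{-2},\qquad\mathrm{TV}\Big(\frac{\mathsf R_0+\mathsf R_1}2,\mathsf U\Big)\le p^{-2}.\tag{15}$$

Independently for each cell $(a,l)$, draw its $T_{al}$ signs from $\mathsf R_1$ if the input bit is one, and from $\mathsf R_0$ otherwise. Rejection sampling from $\mathsf U$, accepting with probability $\rho'/2$ or $1-\rho'/2$, succeeds with probability at least $1/4$ per round. We stop after $p$ rounds per cell. All probabilities are rational with polynomially many bits, so the construction runs in polynomial time with additional total variation error $o(1)$.

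There are at most $pK$ cells, and $pK\cdot p^{-2}\to0$. By (14) and (15), a null input yields a corpus within $o(1)$ in total variation of the model with matrix $A^0$. A planted input, conditionally on $(S,\mathcal H)$ with $S$ meeting every leaf, yields a corpus within $o(1)$ of the corresponding perturbed model. Both models belong to $\Theta(s)$ by Lemma 5.

*Step 3: the test.* By Lemma 5, the Frobenius distance between the perturbed matrix and any column permutation of $A^0$ is at least
$$c\delta\sqrt{\frac{k_2K}p}\ \ge\ d:=\frac{c'K}{\log K}\sqrt{\frac{s\wedge\sqrt K}{nN}},$$
where $c'>0$ depends only on $\nu$.

Suppose a polynomial-time estimator has error at most $d/3$ with probability at least $9/10$, uniformly on $\Theta(s)$. Apply it to the generated corpus, and reject the null if its distance from $A^0$ exceeds $d/2$. Minimizing this distance over permutations is an assignment problem, so the test runs in polynomial time. Its two error probabilities sum to at most $1/5+o(1)$, which contradicts Hypothesis BPC. ∎

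In this construction every non-anchor word has impurity of order $\delta k_2/r$, which gives the value stated in Remark 4.

## References

Arora, S., Ge, R., Halpern, Y., Mimno, D., Moitra, A., Sontag, D., Wu, Y., and Zhu, M. (2013), "A Practical Algorithm for Topic Modeling With Provable Guarantees," in *ICML*, pp. 280–288.

Arora, S., Ge, R., and Moitra, A. (2012), "Learning Topic Models – Going Beyond SVD," in *FOCS*, pp. 1–10.

Berthet, Q., and Rigollet, P. (2013), "Complexity Theoretic Lower Bounds for Sparse Principal Component Detection," in *COLT*.

Bing, X., Bunea, F., and Wegkamp, M. (2020a), "A Fast Algorithm With Minimax Optimal Guarantees for Topic Models With an Unknown Number of Topics," *Bernoulli*, 26, 1765–1796.

Bing, X., Bunea, F., and Wegkamp, M. (2020b), "Optimal Estimation of Sparse Topic Models," *Journal of Machine Learning Research*, 21, 1–45.

Brennan, M., and Bresler, G. (2020), "Reducibility and Statistical-Computational Gaps From Secret Leakage," in *COLT*.

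Brennan, M., Bresler, G., and Huleihel, W. (2018), "Reducibility and Computational Lower Bounds for Problems With Planted Sparse Structure," in *COLT*.

Donoho, D., and Stodden, V. (2004), "When Does Non-Negative Matrix Factorization Give a Correct Decomposition Into Parts?" in *NIPS*, pp. 1141–1148.

Fan, J., Ke, Z. T., and Shi, Z. (2026), "Optimal Demixing of Nonparametric Densities," arXiv:2603.27457.

Gillis, N., and Vavasis, S. A. (2014), "Fast and Robust Recursive Algorithms for Separable Nonnegative Matrix Factorization," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36, 698–714.

Hofmann, T. (1999), "Probabilistic Latent Semantic Indexing," in *SIGIR*, pp. 50–57.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Ke, Z. T., and Wang, J. (2024), "Entry-Wise Eigenvector Analysis and Improved Rates for Topic Modeling on Short Documents," arXiv:2405.17806.

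Ke, Z. T., and Wang, M. (2024), "Using SVD for Topic Modeling," *Journal of the American Statistical Association*, 119, 434–449.

Ma, Z., and Wu, Y. (2015), "Computational Barriers in Minimax Submatrix Detection," *The Annals of Statistics*, 43, 1089–1116.

Tran, H., Liu, Y., and Donnat, C. (2023), "Sparse Topic Modeling via Spectral Decomposition and Thresholding," arXiv:2310.06730.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Wedin, P.-Å. (1972), "Perturbation Bounds in Connection With Singular Value Decomposition," *BIT*, 12, 99–111.

Wu, R., Zhang, L., and Cai, T. T. (2022), "Sparse Topic Modeling: Computational Efficiency, Near-Optimal Algorithms, and Statistical Inference," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2021.2018329.
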